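# A short proof of asymptotic normality for the one-step estimator of a seasonal fractional autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Shang (2025) estimate a seasonal autoregression driven by fractional Gaussian noise by taking one scoring step from a Geweke–Porter-Hudak (GPH) and generalized least squares estimator. Their main theorem states that the result is asymptotically normal, with the inverse Fisher information as covariance. We prove this theorem under its stated hypotheses, for a wider range of bandwidths, without trace approximations for singular Toeplitz matrices and without the limit theory of log-periodogram regression. A single elementary bound on a relative entropy replaces both. We also show that the spectral density assumed in the theorem omits aliasing. With the aliased density, the original initial estimator can make the one-step estimator inconsistent, and a moment estimator restores the conclusion.

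**Keywords.** Seasonal autoregression; fractional Gaussian noise; one-step estimator; relative entropy.

## 1. INTRODUCTION

Hydrological and economic records often combine a seasonal pattern with slowly decaying correlations. The seasonal fractional autoregressive model SFAR(1) of Cai and Shang (2025) describes both through the recursion
$$
X_{kT+u}=\phi(u)X_{(k-1)T+u}+\epsilon^H_{kT+u},\qquad u=1,\dots,T, \tag{1}
$$
where $T$ is the number of seasons and $\epsilon^H$ is fractional Gaussian noise (fGn) with Hurst index $H$. Following Ben Hariz et al. (2024), they estimate $H$ by the method of Geweke and Porter-Hudak (1983), estimate $\phi(u)$ by generalized least squares, and apply the correction of Le Cam (1956). Their Theorem 3.2 gives the limit law of the corrected estimator.

Two difficulties arise in its proof. The first is the rate of the initial estimator, for which Cai and Shang use Hurvich et al. (1998). The second is the rate at which the exact Fisher information approaches its spectral limit. Here they use Cohen et al. (2013) and Lieberman et al. (2012), who build on the Toeplitz approximations of Dahlhaus (1989) and Lieberman and Phillips (2004). That theory is delicate. Takabatake (2022) repaired the proof of the trace bound, using multiple integrals of Dirichlet kernels and power counting. Chong and Mies (2025) and Takabatake (2026) repaired the accompanying norm bound.

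We settle both difficulties with one estimate: the relative entropy of the sample with respect to its circulant approximation grows more slowly than any power of the sample size. This requires only Jensen's inequality and a one-dimensional Fejér integral. Periodogram ordinates are independent under the circulant law, so the entropy inequality gives the GPH rate. Fisher information is the infinitesimal form of a distance between covariance matrices, so the triangle inequality gives the second rate.

The ingredients have precedents. Circulant approximation goes back to Whittle (1953), and Golubev et al. (2010) use it to compare statistical experiments. The determinant inequality is the easy half of Szegő's theorem (Grenander and Szegő, 1958). The Fejér estimate is of the type in Robinson (1995, Theorem 2), and the entropy inequality is that of Donsker and Varadhan (1975). Yang et al. (2026) obtain the spectral limit of the same matrix distance under uniform spectral bounds, whereas we need a rate and must allow a pole or a zero. Lemma 5.1 is a crude form of the norm bound mentioned above, and its first step also appears in Takabatake (2026). The final Taylor expansion is the usual one.

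Section 2 treats the initial estimator and Section 3 the one-step estimator. Section 4 concludes. Section 5 proves the main theorem. Section 6 contains the computations for particular spectral densities, including the consequences of aliasing.

## 2. Initial estimator of SFAR(1) models

### 2.1. Problem statement and assumptions

The true parameter $\theta=(\phi(1),\dots,\phi(T),H)$ lies in $\Theta=(-1,1)^T\times(0,1)$, and $\vartheta$ denotes a generic parameter. The noise has covariance $\rho_H(k)=\frac12(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H})$ and spectral density
$$
f_H(\lambda)=\frac{\Gamma(2H+1)\sin \pi H}{\pi}(1-\cos\lambda)\sum_{j\in\mathbb Z}|\lambda+2\pi j|^{-2H-1}.
$$
We take the solution $X_{kT+u}=\sum_{j\ge0}\phi(u)^j\epsilon^H_{(k-j)T+u}$ of (1).

The periodogram and the likelihood are computed from a centred stationary Gaussian sample $Y=(Y_0,\dots,Y_{n-1})^*$. Its spectral density $g_\theta$ belongs to a family $(g_\vartheta)$ of even functions, with covariance matrices
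$$
\Gamma_\vartheta=\Big(\int_{-\pi}^{\pi}e^{i(j-k)\lambda}g_\vartheta(\lambda)\,d\lambda\Big)_{0\le j,k<n}.
$$
We call the family *regular at* $\theta$ if the following hold for $0<|\lambda|\le\pi$.

*Condition 1.* Near $\theta$, the function $g_\vartheta(\lambda)$ is $C^3$ in $\vartheta$ and $C^1$ in $\lambda$.

*Condition 2.* There is $\alpha\in(-1,1)$ such that, for each $\eta>0$, there are a constant $C$ and a neighbourhood of $\theta$ on which
$$
g_\vartheta\ge C^{-1}|\lambda|^{-\alpha+\eta},\qquad |\partial_\lambda g_\vartheta|\le C|\lambda|^{-\alpha-1-\eta},\qquad |\partial^k_\vartheta g_\vartheta|\le C|\lambda|^{-\alpha-\eta}\quad(0\le|k|\le3).
$$

Conditions 1 and 2 of Cai and Shang imply these, because their exponent $\alpha(\cdot)$ is continuous. For the GPH estimator we also use an expansion at the origin:
$$
g_\theta(\lambda)=c|\lambda|^{-\alpha}\big(1+O(|\lambda|^\beta)\big),\qquad c>0,\quad 0<\beta\le1. \tag{2}
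$$

Section 3 of Cai and Shang assumes that $Y$ has the spectral density
$$
g^{\rm CS}_\vartheta=|b_\vartheta|^2f_H,\qquad b_\vartheta(\lambda)=\sum_{u=1}^T\frac{e^{iu\lambda}}{1-\phi(u)e^{-iT\lambda}}.
$$
They intend $Y_k$ to be the cycle sum $\sum_uX_{kT+u}$. However, $g^{\rm CS}$ describes the filtered noise before it is sampled once per cycle. Sampling replaces a $2\pi$-periodic density $h$ by
$$
\mathcal Fh(\lambda)=\frac1T\sum_{r=0}^{T-1}h\Big(\frac{\lambda+2\pi r}{T}\Big).
$$
Our proof of the main theorem uses nothing about the joint law of $X$ and $Y$, so it applies to either density.

**Proposition 2.1.**

1. *The family $g^{\rm CS}$ is regular at $\theta$ if and only if $b_\theta$ has no real zero. In that case $\alpha=2H-1$, and (2) holds with $\beta=1$.*
2. *The noise $(\epsilon^H_{kT+u})_k$ of one season has density $s_H=\mathcal Ff_H$. This family is regular at every $H\in(0,1)$.*
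3. *The cycle sums have density $g^{\rm sum}=\mathcal Fg^{\rm CS}$. If $T\ge2$, and either $H>1/2$ or $\phi$ is not constant, this family is regular at $\theta$ with $\alpha=(2H-1)_+$. If moreover $H\neq1/2$, then (2) holds with $\beta=|2H-1|$.*

**Notation.** Let $U_n$ be the ball of radius $1/\log n$ about $\theta$. We write $\tilde O(r_n)$ for a quantity that is $O(n^\eta r_n)$ for every $\eta>0$, uniformly over parameters in $U_n$. The symbol $\tilde O_{\mathbb P}$ is its analogue in probability. The norm $\|\cdot\|$ is the operator norm, and $\|h\|_p^p=\frac1{2\pi}\int|h|^p$. Integrals without limits are over $[-\pi,\pi]$, and $n$ is always large. Positive constants $c,C$ may change from line to line.

### 2.2. The GPH estimator of the Hurst index

Let $m=[n^\delta]$ with $0<\delta<1$. Put $\lambda_j=2\pi j/n$ and
$$
I(\lambda)=\frac1{2\pi n}\Big|\sum_{t=0}^{n-1}Y_te^{it\lambda}\Big|^2,\qquad a_j=\log\Big(2\sin\frac{\lambda_j}2\Big),\qquad S_m=\sum_{j=1}^m(a_j-\bar a)^2,
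$$
where $\bar a$ is the mean of $a_1,\dots,a_m$. The estimator is
$$
\hat H_n=\frac12-\frac1{2S_m}\sum_{j=1}^m(a_j-\bar a)\log I(\lambda_j). \tag{3}
$$
Cai and Shang print the periodogram with the extra term $t=n$. Section 6.3 shows that this changes nothing.

To define the circulant approximation, put
$$
x_j=\max(|\lambda_j|,2\pi/n),\qquad \psi_j=n^{-1/2}(e^{it\lambda_j})_{0\le t<n},\qquad -n/2<j\le n/2.
$$
Let $W_\vartheta$ be the real symmetric matrix with eigenvectors $\psi_j$ and eigenvalues $2\pi g_\vartheta(x_j)$. Twice the relative entropy of $\mathcal N(0,\Gamma_\vartheta)$ with respect to $\mathcal N(0,W_\vartheta)$ is
$$
D_\vartheta=\operatorname{tr}(W_\vartheta^{-1}\Gamma_\vartheta)-n-\log\det(W_\vartheta^{-1}\Gamma_\vartheta)\ge0.
$$

**Proposition 2.2.** *If the family is regular at $\theta$, then $D_\vartheta=\tilde O(1)$.*

### 2.3. Generalized least squares estimation

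For a season $u$, let $x=(X_{kT+u})_{k=1}^{n-1}$ and $x^+=(X_{kT+u})_{k=2}^{n}$. With $\Sigma_H=(\rho_H((j-k)T))_{1\le j,k<n}$, define
$$
\hat\phi_n(u)=\frac{(x^+)^*\Sigma_{\hat H_n}^{-1}x}{x^*\Sigma_{\hat H_n}^{-1}x},\qquad \hat\theta_n=(\hat\phi_n(1),\dots,\hat\phi_n(T),\hat H_n). \tag{4}
$$
If $\hat H_n\notin(0,1)$, set $\hat\phi_n(u)=0$.

**Theorem 2.3.** *Suppose that the family is regular at $\theta$ and satisfies (2). Let $r_n=m^{-1/2}+(m/n)^\beta$. Then*
$$
\hat H_n-\frac{1+\alpha}2=\tilde O_{\mathbb P}(r_n).
$$
*If $\alpha=2H-1$, then $\hat\theta_n-\theta=\tilde O_{\mathbb P}(r_n)$.*

## 3. One-step estimator of SFAR(1) models

Up to a constant, the log-likelihood is $l_n(\vartheta)=-\frac12\log\det\Gamma_\vartheta-\frac12Y^*\Gamma_\vartheta^{-1}Y$. The exact information per observation and its spectral counterpart are
$$
(\mathcal I_n)_{jk}=\frac1{2n}\operatorname{tr}\big(\Gamma_\theta^{-1}\partial_j\Gamma_\theta\,\Gamma_\theta^{-1}\partial_k\Gamma_\theta\big),\qquad 
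\mathcal I(\vartheta)_{jk}=\frac1{4\pi}\int\partial_j\log g_\vartheta\;\partial_k\log g_\vartheta .
$$

**Proposition 3.1.** *If the family is regular at $\theta$, then $\mathcal I_n=\mathcal I(\theta)+\tilde O(n^{-1/4})$.*

Given an initial estimator $\hat\theta_n$, the one-step estimator is
$$
\tilde\theta_n=\hat\theta_n+\mathcal I(\hat\theta_n)^{-1}\frac1n\nabla l_n(\hat\theta_n). \tag{5}
$$
When the right side is undefined, set $\tilde\theta_n=\hat\theta_n$.

**Theorem 3.2.** *Suppose that the family is regular at $\theta$ and that $\mathcal I(\theta)$ is invertible. For any initial estimator with $\hat\theta_n-\theta=O_{\mathbb P}(n^{-\gamma})$ for some $\gamma>1/4$,*
$$
\sqrt n(\tilde\theta_n-\theta)\xrightarrow{\ \mathcal L\ }\mathcal N\big(0,\mathcal I(\theta)^{-1}\big). \tag{6}
$$
*In particular, if $g=g^{\rm CS}$, then (6) holds for the initial estimator (3)–(4) whenever $1/2<\delta<3/4$.*

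**Remark 1.** The last assertion is Theorem 3.2 of Cai and Shang, who take $1/2<\delta<2/3$. Invertibility of $\mathcal I(\theta)$ is implicit in their statement.

**Remark 2.** For the actual cycle sums, the density is $g^{\rm sum}$, which equals $g^{\rm CS}$ when $T=1$. For $T\ge2$, Theorems 2.3 and 3.2 give (6) with the estimator (3)–(4) if $\mathcal I(\theta)$ is invertible, $\delta>1/2$ and $(1-\delta)(2H-1)>1/4$. Sampling is known to upset the usual assumptions on fractional spectra (Hassler, 2009). The next result shows that some restriction is necessary, and that another initial estimator removes it.

**Proposition 3.3.** *Let $Y$ be the series of cycle sums, and let $g=g^{\rm sum}$.*

1. *If $T\ge2$, there is a nonempty open set of $\theta$ at which the family is regular and $\mathcal I(\theta)$ is invertible, but (5) started from (3)–(4) is inconsistent.*
2. *Let $\theta$ belong to a known compact set $K\subset\Theta$, as in Cai and Shang. The moment estimator of Section 6.2 is $\sqrt n$-consistent. Started from it, (5) satisfies (6) whenever the family is regular at $\theta$ and $\mathcal I(\theta)$ is invertible.*

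## 4. Conclusions and perspectives

A scoring step multiplies the error of the initial estimator by the error in the information. An information error of order $n^{-1/4}$ is therefore enough. This is much weaker than what trace approximations provide, and relative entropy delivers it directly.

The limit law of the initial estimator is not needed, and we do not reprove it. For the aliased density, we have not determined the exact set of parameters at which the original initial estimator leads to (6).

## 5. Proofs of the main results

If $Z\sim\mathcal N(0,S)$ in $\mathbb R^N$ and $Q$ is symmetric, then
$$
\operatorname{Var}(Z^*QZ)=2\operatorname{tr}\big((QS)^2\big)\le2N\|Q\|^2\|S\|^2. \tag{7}
$$
We shall combine this with the following bounds.

**Lemma 5.1.** *Let the family be regular at $\theta$, and put $G(\vartheta)=\Gamma_\theta^{-1/2}\Gamma_\vartheta\Gamma_\theta^{-1/2}$. On $U_n$,*
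$$
\Gamma_\vartheta\ge\frac cn\,\mathrm{Id},\qquad \|G^{-1}\|=\tilde O(1),\qquad \|\partial^kG\|=\tilde O(1)\quad(0\le|k|\le3).
$$

*Proof.* For a unit vector $z$, let $p(\lambda)=\sum_tz_te^{it\lambda}$. Then $|p|^2\le n$ and $\int|p|^2=2\pi$. Since $\alpha>-1$, we have $g_\vartheta\ge c|\lambda|$. Hence
$$
z^*\Gamma_\vartheta z=\int|p|^2g_\vartheta\ge\frac cn\int_{|\lambda|\ge1/n}|p|^2\ge\frac cn(2\pi-2).
$$

Fix $a\in(\alpha,1)$, put $q=2/(1-a)$, and let $\vartheta,\vartheta'\in U_n$. For $|\lambda|\ge n^{-q}$, Condition 2 gives $|\partial^kg_\vartheta|\le Cn^{2q\eta}g_{\vartheta'}$. On the remaining interval,
$$
\int_{|\lambda|<n^{-q}}|p|^2|\partial^kg_\vartheta|\le Cn\cdot n^{-q(1-a)}=\frac Cn\le Cz^*\Gamma_{\vartheta'}z.
$$
Thus $|z^*\partial^k\Gamma_\vartheta z|\le\tilde O(1)\,z^*\Gamma_{\vartheta'}z$. Taking $\vartheta'=\theta$ bounds $\partial^kG$. Taking $k=0$ and $\vartheta=\theta$ bounds $G^{-1}$. ∎

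### 5.1. Proof of Proposition 2.2

We omit the subscript $\vartheta$. As $D\ge0$, only an upper bound is needed.

*(1) The determinant.* Let $\bar g$ be the step function equal to $g(x_j)$ on the arc of length $2\pi/n$ centred at $\lambda_j$. Condition 2 gives $|\partial_\lambda\log g|\le C|\lambda|^{-1-2\eta}$. So $|\log g-\log\bar g|$ is at most $Cn^{2\eta}/|j|$ on arc $j\ne0$, and at most $C|\lambda|^{-2\eta}$ on arc $0$. Summing over the arcs,
$$
\|\log g-\log\bar g\|_1=\tilde O(n^{-1}),\qquad \|\log g-\log\bar g\|_2=\tilde O(n^{-1/2}). \tag{8}
$$

Let $p_1,\dots,p_n$ be the trigonometric polynomials associated, as in Lemma 5.1, with an orthonormal eigenbasis of $\Gamma$. Each $|p_i|^2/2\pi$ is a probability density, and $\sum_i|p_i|^2=n$. Jensen's inequality and (8) give
$$
\log\det\Gamma=\sum_i\log\int|p_i|^2g\ \ge\ \frac n{2\pi}\int\log(2\pi g)=\log\det W+\tilde O(1).
$$

*(2) The trace.* The Fejér kernel $F_n(y)=(2\pi n)^{-1}|\sum_{t=0}^{n-1}e^{ity}|^2$ has integral one and is at most $Cn(1+n\operatorname{dist}(y,2\pi\mathbb Z))^{-2}$. For $|y|\le\pi$, the distance from $y-\lambda_j$ to $2\pi\mathbb Z$ is at least $\big||y|-x_j\big|-2\pi/n$. Computing the trace in the basis $(\psi_j)$, we obtain
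$$
\begin{aligned}
\operatorname{tr}(W^{-1}\Gamma)-n&=\sum_j\int F_n(y-\lambda_j)\Big(\frac{g(y)}{g(x_j)}-1\Big)dy\\
&\le C\sum_j\int_0^\pi\frac{n}{(1+n|y-x_j|)^2}\Big(\frac{g(y)}{g(x_j)}-1\Big)_+dy.
\end{aligned}
$$

Fix $x=x_j$, and take $\eta$ so small that $|\alpha+\eta|<1$. Where $|y-x|\le x/2$, we have $|g(y)/g(x)-1|\le Cx^{-1-2\eta}|y-x|$. This range contributes at most $Cx^{-2\eta}(\log n)/(nx)$.

Elsewhere, $|y-x|\ge(x+y)/5$ and $g(y)/g(x)\le Cx^{-2\eta}(y/x)^{-\alpha-\eta}$. This range contributes at most
$$
\frac{Cx^{-2\eta}}{nx}\int_0^\infty\frac{t^{-\alpha-\eta}}{(1+t)^2}\,dt\le\frac{Cx^{-2\eta}}{nx}.
$$
Since $x_j\ge1/n$ and $\sum_j(nx_j)^{-1}=O(\log n)$, we get $\operatorname{tr}(W^{-1}\Gamma)-n\le\tilde O(1)$. Together with step (1), this proves the proposition. ∎

### 5.2. Proof of Theorem 2.3

*(1) Rate of $\hat H_n$.* Put
$$
w_j=\frac{a_j-\bar a}{2\sqrt{S_m}},\qquad V=\sum_{j=1}^mw_j\log\frac{I(\lambda_j)}{g_\theta(\lambda_j)},
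$$
so that $\sum w_j=0$ and $\sum w_j^2=1/4$. Let $P=\mathcal N(0,\Gamma_\theta)$ and $Q=\mathcal N(0,W_\theta)$.

Under $Q$, the ratios $I(\lambda_j)/g_\theta(\lambda_j)$ for $1\le j<n/2$ are independent standard exponential variables. The function $\kappa(w)=\log\int_0^\infty t^we^{-t}dt$ satisfies $\kappa(w)\le\kappa'(0)w+Cw^2$ on $[-\frac12,\frac12]$. Therefore $E_Qe^{\pm V}=\exp\sum_j\kappa(\pm w_j)\le C$. Jensen's inequality and Proposition 2.2 now give
$$
E_P|V|=E_P\log\frac{dP}{dQ}+E_P\log\Big(e^{|V|}\frac{dQ}{dP}\Big)\le\frac{D_\theta}2+\log E_Qe^{|V|}=\tilde O(1).
$$

By (2), $\log g_\theta(\lambda_j)=\log c-\alpha a_j+O((m/n)^\beta)$ for $1\le j\le m$. Substitution in (3) yields
$$
\hat H_n-\frac{1+\alpha}2=-S_m^{-1/2}\Big(V+O\big(\sqrt m\,(m/n)^\beta\big)\Big).
$$
Finally, $S_m=m^{-1}\sum_{j<k}(a_k-a_j)^2\ge cm$, because $a_k-a_j\ge\log2-o(1)$ whenever $k\ge2j$. The first assertion follows.

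*(2) Rate of $\hat\phi_n(u)$.* Write $\phi=\phi(u)$ and $\Sigma=\Sigma_H$. The vector $e=x^+-\phi x$ has law $\mathcal N(0,\Sigma)$. With $\xi=\Sigma^{-1/2}e$, $\zeta=\Sigma^{-1/2}x$ and $M=\Sigma^{1/2}\Sigma_{\hat H_n}^{-1}\Sigma^{1/2}$,
$$
\hat\phi_n(u)-\phi=\frac{\xi^*M\zeta}{\zeta^*M\zeta}.
$$
Apply Lemma 5.1 to the family $(s_H)$. Step (1) and the mean value theorem give $\|M-\mathrm{Id}\|=\tilde O_{\mathbb P}(r_n)$.

The spectral density of $x$ is $s_H/|1-\phi e^{i\lambda}|^2$, so $c\,\mathrm{Id}\le\operatorname{Cov}\zeta\le C\,\mathrm{Id}$. By (7), both $|\xi|^2$ and $|\zeta|^2$ lie between $cn$ and $Cn$ with probability tending to one, and $\operatorname{Var}(\xi^*\zeta)=O(n)$.

Iterating (1) gives $x=Le+X_{T+u}h$, where $L$ is strictly lower triangular and $h=(1,\phi,\dots,\phi^{n-2})^*$. Now
$$
E\,e^*\Sigma^{-1}Le=\operatorname{tr}L=0,\qquad |E\,X_{T+u}e^*\Sigma^{-1}h|\le C(h^*\Sigma^{-1}h)^{1/2}\le C\sqrt n,
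$$
by the Cauchy–Schwarz inequality and Lemma 5.1. Hence $\xi^*\zeta=O_{\mathbb P}(\sqrt n)$, and $\hat\phi_n(u)-\phi=O_{\mathbb P}(n^{-1/2})+\tilde O_{\mathbb P}(r_n)$. ∎

### 5.3. Proof of Proposition 3.1

For positive definite matrices $A$ and $B$, let
$$
d(A,B)=\Big(\sum_i\log^2\nu_i\Big)^{1/2},
$$
where the $\nu_i$ are the eigenvalues of $A^{-1}B$. It is classical that $d$ is a metric (Bhatia, 2007, Section 6.1).

For the pair $(W_\vartheta,\Gamma_\vartheta)$ we have $D_\vartheta=\sum_i(\nu_i-1-\log\nu_i)$. Since $\nu-1-\log\nu\ge c\min(|\log\nu|,\log^2\nu)$,
$$
d(W_\vartheta,\Gamma_\vartheta)^2\le C(D_\vartheta+D_\vartheta^2)=\tilde O(1).
$$
The circulant matrices share their eigenvectors, so $d(W_\theta,W_\vartheta)=\sqrt n\,\|\log\bar g_\vartheta-\log\bar g_\theta\|_2$. The triangle inequality and (8) give
$$
n^{-1/2}d(\Gamma_\theta,\Gamma_\vartheta)=\|\log g_\vartheta-\log g_\theta\|_2+\tilde O(n^{-1/2}). \tag{9}
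$$

Take $\vartheta=\theta+\tau v$, where $|v|=1$ and $\tau=n^{-1/4}$. By Lemma 5.1, $\log G(\vartheta)=\tau\,\partial_vG(\theta)+\tilde O(\tau^2)$ in operator norm. The distance $d(\Gamma_\theta,\Gamma_\vartheta)$ is the Frobenius norm of $\log G(\vartheta)$. Hence the left side of (9) equals
$$
\tau\sqrt{2v^*\mathcal I_nv}+\tilde O(\tau^2).
$$
The second parameter derivatives of $\log g_\vartheta$ are $O(|\lambda|^{-4\eta})$. Hence the norm on the right side equals
$$
\tau\sqrt{2v^*\mathcal I(\theta)v}+O(\tau^2).
$$
Dividing (9) by $\tau$ shows that the two square roots differ by $\tilde O(n^{-1/4})$. Squaring and polarizing completes the proof. ∎

### 5.4. Proof of Theorem 3.2

The vector $Z=\Gamma_\theta^{-1/2}Y$ is standard Gaussian, and $l_n=\text{const}-\frac12\log\det G-\frac12Z^*G^{-1}Z$. Each derivative of $l_n$ of order one, two or three therefore has the form
$$
\operatorname{tr}P_\vartheta+Z^*Q_\vartheta Z,\qquad \|P_\vartheta\|+\|Q_\vartheta\|=\tilde O(1). \tag{10}
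$$
Indeed, $P_\vartheta$ and $Q_\vartheta$ are fixed polynomials in $G^{-1}$ and the derivatives of $G$, so Lemma 5.1 applies.

*(1) The score.* Fix $v\ne0$, and let $\mu_i=\tilde O(1)$ be the eigenvalues of $\partial_vG(\theta)$. Then $\partial_vl_n(\theta)$ has the law of $\frac12\sum_i\mu_i(Z_i^2-1)$. Its variance is $nv^*\mathcal I_nv$, and $n^{-3/2}\sum_i|\mu_i|^3\to0$. Proposition 3.1, Lyapunov's theorem and the Cramér–Wold device give
$$
n^{-1/2}\nabla l_n(\theta)\xrightarrow{\ \mathcal L\ }\mathcal N(0,\mathcal I(\theta)).
$$

*(2) The remainder.* We have $E\nabla^2l_n(\theta)=-n\mathcal I_n$. By (7), (10) and Proposition 3.1,
$$
n^{-1}\nabla^2l_n(\theta)=-\mathcal I(\theta)+\tilde O_{\mathbb P}(n^{-1/4}).
$$
By (10), the third derivatives are bounded throughout $U_n$ by $\tilde O(1)(n+|Z|^2)=\tilde O_{\mathbb P}(n)$. Also, $\mathcal I$ is Lipschitz near $\theta$, since the gradient of its integrand is $O(|\lambda|^{-6\eta})$.

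With probability tending to one, $\hat\theta_n\in U_n$ and $\mathcal I(\hat\theta_n)$ is invertible. Taylor's formula in (5) then gives
$$
\begin{aligned}
\mathcal I(\hat\theta_n)(\tilde\theta_n-\theta)
&=\frac{\nabla l_n(\theta)}n+\Big(\mathcal I(\hat\theta_n)+\frac{\nabla^2l_n(\theta)}n\Big)(\hat\theta_n-\theta)+\tilde O_{\mathbb P}(n^{-2\gamma})\\
&=\frac{\nabla l_n(\theta)}n+\tilde O_{\mathbb P}\big(n^{-1/4-\gamma}+n^{-2\gamma}\big).
\end{aligned}
$$
The error is $o_{\mathbb P}(n^{-1/2})$ because $\gamma>1/4$. Slutsky's lemma proves (6).

For $g=g^{\rm CS}$, Proposition 2.1 and Theorem 2.3 allow any $\gamma<\min(\delta/2,1-\delta)$. This minimum exceeds $1/4$ when $1/2<\delta<3/4$. ∎

## 6. Auxiliary results

### 6.1. Proof of Proposition 2.1

The $k$th Fourier coefficient of $\mathcal Fh$ is the $kT$th coefficient of $h$. The spectral representation of fGn shows that the cycle sums have covariances $\int e^{ikT\lambda}|b_\vartheta|^2f_H$. This identifies $s_H$ and $g^{\rm sum}$.

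Isolate the term $j=0$ in $f_H$ and the term $r=0$ in $\mathcal F$. Each of the densities then takes the form
$$
|\lambda|^{1-2H}A(\vartheta,\lambda)+B(\vartheta,\lambda), \tag{11}
$$
where $A,B\ge0$ are smooth on $\Theta\times[-\pi,\pi]$ and $A(\vartheta,0)>0$. Differentiating the power in $H$ produces only logarithmic factors.

For $f_H$ and $g^{\rm CS}$, the function $B$ is $\lambda^2$ times a smooth function. So, for small $|\lambda|$, Condition 2 and (2) hold with $\alpha=2H-1$ and $\beta=1$.

For any family of the form (11), if $H>1/2$ or $B(\theta,0)>0$, Condition 2 holds for small $|\lambda|$ with $\alpha=(2H-1)_+$. If also $H\ne1/2$, then (2) holds with $\beta=|2H-1|$. When $T\ge2$, the value $B(\theta,0)$ is positive for $s_H$. For $g^{\rm sum}$ it is
$$
\frac1T\sum_{r=1}^{T-1}f_H\Big(\frac{2\pi r}T\Big)\Big|\sum_{u=1}^T\frac{e^{2\pi iur/T}}{1-\phi(u)}\Big|^2,
$$
which vanishes exactly when $\phi$ is constant.

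Away from the origin, regularity is equivalent to positivity. This is clear for $f_H$ and $s_H$, and for $g^{\rm CS}$ it means that $b_\theta$ has no zero. For $g^{\rm sum}$ it follows from Parseval's identity,
$$
\sum_{r=0}^{T-1}\Big|b_\theta\Big(\frac{\lambda+2\pi r}T\Big)\Big|^2=T\sum_{u=1}^T|1-\phi(u)e^{-i\lambda}|^{-2}>0.\qquad ∎
$$

### 6.2. Proof of Proposition 3.3

*(1) Inconsistency.* Let $\phi^\circ(u)$ be the lag-one autocorrelation of $(X_{kT+u})_k$. Put $\theta^\circ=(\phi^\circ,1/2)$ and $g_\circ=g_{\theta^\circ}$.

We first show that, on a dense open subset of $\Theta$, the matrix $\mathcal I(\theta)$ is invertible and neither $\phi$ nor $\phi^\circ$ is constant. At $H=1/2$,
$$
g_\vartheta=\frac1{2\pi}\sum_u|1-\phi(u)e^{i\lambda}|^{-2}.
$$
If the $\phi(u)$ are distinct and nonzero, the derivatives $\partial_{\phi(u)}g_\vartheta$ are rational functions of $e^{i\lambda}$ with distinct poles, and are bounded for real $\lambda$. By (11), $\partial_Hg_\vartheta$ is unbounded. The $T+1$ derivatives are thus linearly independent, so $\det(\partial_jg_\vartheta(y_k))\ne0$ for some nonzero frequencies $y_1,\dots,y_{T+1}$. This determinant, $\phi(1)-\phi(2)$ and $\phi^\circ(1)-\phi^\circ(2)$ are real-analytic on $\Theta$, and none vanishes identically. The claim follows.

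Take $\theta$ in this subset with $H<1/2$. The family is regular at both $\theta$ and $\theta^\circ$, with $\alpha=0$. By Theorem 2.3, $\hat H_n\to1/2$ in probability at a polynomial rate. Since $\Sigma_{1/2}=\mathrm{Id}$, Lemma 5.1 gives the same for $\|\Sigma_{\hat H_n}^{-1}-\mathrm{Id}\|\to0$. Each season has a bounded spectral density, so (7) yields $\hat\theta_n-\theta^\circ=O_{\mathbb P}(n^{-c})$.

Let $v=(1,\dots,1,0)^*$. The vector $\Gamma_{\theta^\circ}^{-1/2}Y$ has bounded covariance. Applying (7) and (10) with centre $\theta^\circ$, we get
$$
\frac1n\partial_vl_n(\hat\theta_n)=\frac1{2n}\operatorname{tr}\big[\Gamma_{\theta^\circ}^{-1}\partial_v\Gamma_{\theta^\circ}\Gamma_{\theta^\circ}^{-1}(\Gamma_\theta-\Gamma_{\theta^\circ})\big]+o_{\mathbb P}(1).
$$
All symbols here have absolutely summable Fourier coefficients. For such symbols $f>0$, $h$ and $k$, with Toeplitz matrices $\Gamma(f)$, $\Gamma(h)$ and $\Gamma(k)$, the classical theory gives
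$$
n^{-1}\operatorname{tr}\big[\Gamma(f)^{-1}\Gamma(h)\Gamma(f)^{-1}\Gamma(k)\big]\to\frac1{2\pi}\int \frac{hk}{f^2}
$$
(Gray, 2006, Chapters 4–5). By (5), consistency of $\tilde\theta_n$ would therefore force
$$
J(\theta):=\frac1{4\pi}\int\frac{\partial_vg_\circ}{g_\circ^2}\Big(g_\theta-g_\circ-(\theta-\theta^\circ)^*\nabla g_\circ\Big)=0.
$$

Now let $\phi\to0$ and $H\downarrow0$. Since $T\ge2$, we have $\rho_H(kT)\to0$ for $k\ne0$, so $\phi^\circ\to0$. Thus $\partial_vg_\circ/(4\pi g_\circ^2)\to T^{-1}\cos\lambda$ uniformly, while the bracket in $J$ stays bounded in $L^1$. At $\phi=0$, the lag-one covariance of $Y$ is $R(H)=T^{2H}(2^{2H-1}-1)$. Because $|\rho_H|\le1$, that covariance is continuous in $\phi$ uniformly in $H$. Hence
$$
J(\theta)\to\frac1T\Big(R(0)-R(\tfrac12)+\tfrac12R'(\tfrac12)\Big)=\log2-\frac1{2T}>0.
$$
So $\tilde\theta_n$ is inconsistent at every point of the dense open subset that is close enough to the origin.

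*(2) A moment estimator.* Let $\Delta^u_t=X_{tT+u}-X_{(t-1)T+u}$. Define elements of $\ell^2$, indexed by $1\le u\le T$ and $k\ge0$, by
$$
\mu(\vartheta)=\big(2^{-k}E_\vartheta\Delta_0^u\Delta_k^u\big),\qquad \hat\mu=\Big(\frac{2^{-k}}n\sum_{t=1}^{n-k}\Delta_t^u\Delta_{t+k}^u\Big),
$$
where empty sums are zero. Let $\check\theta_n$ be a measurable minimizer of $\|\hat\mu-\mu(\vartheta)\|_{\ell^2}$ over $K$.

The spectral density of $\Delta^u$ is $|1-e^{i\lambda}|^2p_u$, where $p_u=s_H/|1-\phi(u)e^{i\lambda}|^2$. It is bounded. By (7), the sample covariance at lag $k$ has variance at most $C/n$, and its bias is at most $Ck/n$. Hence $\|\hat\mu-\mu(\theta)\|_{\ell^2}=O_{\mathbb P}(n^{-1/2})$.

The map $\mu$ is $C^1$ and determines each $p_u$, which has the form (11). As $\lambda\downarrow0$, the derivative $\partial_\lambda p_u$ has exact order $\lambda^{-2H}$ if $H\ne1/2$, and is bounded if $H=1/2$. So $p_u$ determines $H$, and then $\phi(u)$. Thus $\mu$ is injective.

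Its differential is also injective. If $H\ne1/2$, then $\lambda^{2H}\partial_\lambda\partial_Hp_u$ is unbounded and $\lambda^{2H}\partial_\lambda\partial_{\phi(u)}p_u$ is bounded. If $H=1/2$, then $\partial_Hp_u$ is unbounded and $\partial_{\phi(u)}p_u$ is bounded. In both cases $\partial_{\phi(u)}p_u\not\equiv0$, so the two derivatives are linearly independent.

By compactness, $\|\mu(\vartheta)-\mu(\theta)\|_{\ell^2}\ge c|\vartheta-\theta|$ on $K$. Therefore
$$
c|\check\theta_n-\theta|\le2\|\hat\mu-\mu(\theta)\|_{\ell^2}=O_{\mathbb P}(n^{-1/2}),
$$
and Theorem 3.2 applies. ∎

### 6.3. The periodogram with one extra term

At the frequencies $\lambda_j$, including the term $t=n$ amounts to replacing $Y_0$ by $Y_0+Y_n$. It suffices to show that this increases $D_\theta$ by at most $\tilde O(1)$, for then Section 5.2 applies unchanged. Write $W=W_\theta$.

By Lemma 5.1 in dimension $n+1$, we have $\operatorname{Var}(Y_0+Y_n\mid Y_1,\dots,Y_{n-1})\ge c/n$. So the log-determinant decreases by at most $C\log n$.

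The trace changes by $2E[Y_n(W^{-1}Y)_0]+(W^{-1})_{00}EY_n^2$. Here $(W^{-1})_{00}=O(\log n)$, since $g_\theta\ge c|\lambda|$. The eigenvalues of $W^{-1}\Gamma_\theta$ are at most $2D_\theta+2$, so
$$
E(W^{-1}Y)_0^2\le(2D_\theta+2)(W^{-1})_{00}=\tilde O(1).
$$
By the Cauchy–Schwarz inequality, the change in the trace is $\tilde O(1)$. ∎
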